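# Benign Overfitting of Two-Layer ReLU Networks in Optimal Time through Anisotropic Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suitably initialized two-layer ReLU networks can interpolate noisy data in fixed dimension and remain consistent. We ask whether this takes longer than merely fitting the noise. For $n$ uniform inputs on $\mathbb S^{d-1}$, the known lower and upper bounds on the gradient-flow time are of order $n$ and, up to logarithms, $n^3$. We determine the threshold for every $d\ge3$, under a mild regularity condition on the target. In the kernel regime, the training risk can vanish at times $t_n$ exactly when $t_n\gg n^{d/(d-1)}$. If the initialization law is rotation invariant, the excess risk can vanish with it exactly when $t_n\gg n^2$. Without that symmetry the gap disappears. An initialization made of bundles of parallel hyperplanes overfits benignly whenever $t_n\gg n^{d/(d-1)}$, at polynomial width and up to the interpolating limit. No network started from the zero function can fit the noise faster by more than a logarithmic factor, even if it learns features.

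## 1 Introduction

A predictor that reproduces noisy labels can still be consistent, a phenomenon known as *benign overfitting* [3]. In fixed dimension, standard ReLU tangent kernels do not behave this way [2]. Park, Blöbaum and Kasiviswanathan [1] showed that on the sphere it suffices to change the initialization. Most of their neurons start on caps too small to contain two training points. Such neurons are rarely active, and training takes time of order $n^3$ up to logarithms. They prove a lower bound of order $n$ for kernel flow and leave the optimal time open.

In this paper, we ask: *does it take longer to overfit benignly than simply to overfit?* The answer depends on a property that the initialization of [1] shares with the usual Gaussian one. Both are *isotropic*, meaning invariant under rotations of the input.

We prove three results. First, fitting the noise takes time at least of order $n^{d/(d-1)}$. Up to one logarithm, this holds at every width and for every initialization with zero output, even a data-dependent one (Theorem 3.1). Second, in the kernel regime, isotropic laws need time $\gg n^2$ to fit the noise benignly, however they vary with $n$ (Theorem 3.2). Third, both thresholds are attained by finite networks (Theorem 4.4).

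The fast initialization uses no small caps for its main component. It draws a small multiple of $n$ hyperplanes and replaces each by a *bundle* of $J$ parallel copies at geometrically decreasing offsets. The gates within a bundle differ on thin slabs, which are much larger in mass than caps that isolate a point. Each bundle contributes a bounded number of large eigenvalues to the tangent kernel, and about $J$ comparable small ones. The small ones absorb the noise.

**Informal Theorem** (Theorems 3.1, 3.2 and 4.4). *Fix $d\ge3$ and a noisy distribution with uniform spherical inputs, bounded responses and a regular target. In the kernel regime, data-independent initializations can achieve at times $t_n$:*

- *vanishing training risk if and only if $t_n/n^{d/(d-1)}\to\infty$;*
- *vanishing training and excess risks if and only if $t_n/n^{d/(d-1)}\to\infty$;*
- *vanishing training and excess risks with isotropic laws if and only if $t_n/n^2\to\infty$.*

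*The last two upper bounds also hold at polynomial width, at all later times, and at the interpolating limit.*

### 1.1 Related Work

Haas et al. [2] obtain benign kernels in fixed dimension by adding a narrow spike to a smooth kernel. Park et al. [1] realize the spike with cap neurons, which also appear in [8]. Our isotropic upper bound is a retuning of their construction.

Rakhlin and Zhai [4], Buchholz [5] and Haas et al. [2] show that small-norm interpolants err on neighborhoods of the training points; see also [6]. In particular, [2] proves inconsistency of fixed Sobolev dot-product kernels at late times. Theorem 3.2 applies the same principle uniformly over all isotropic ReLU initializations.

That a low-rank part plus a flat spectrum is benign goes back to Bartlett et al. [3], with kernel versions in [7]. Our low-rank part has dimension proportional to $n$, which is too large for matrix Chernoff bounds. We control it by combining local finite differences with the leave-one-out resolvent method of random matrix theory [12, 13].

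The partition argument in Theorem 3.1 comes from discrepancy theory [9]. Lemma 4.1 adapts known facts about cap kernels and distance matrices [10, 11]. The passage to finite width is the first-exit argument of [14], as in [1].

## 2 Setup

Fix $d\ge3$ and put
$$q=d-1,\qquad r=n^{-1/q},\qquad t_*=n/r=n^{d/(d-1)} .$$
The observations $(x_i,y_i)$ are i.i.d., the input has the uniform law $\rho$ on $\mathbb S^{d-1}$, and $|y|\le1$. Let $f^\star(x)=\mathbb E[y\mid x]$, $\xi=y-f^\star(x)$ and $\sigma^2=\mathbb E\xi^2$. We write $X$ for the inputs, and also use $y,\xi$ for the label and noise vectors. The training risk is $\widehat R(f)=\|f(X)-y\|^2/n$ and the excess risk is $\|f-f^\star\|_\rho^2$. Constants $c,C>0$ depend only on $d$ and on their subscripts.

**Definition 2.1** (following [1]). Predictors achieve *almost benign overfitting* if both risks tend to zero in probability. They achieve *benign overfitting* if they also interpolate with probability tending to one.

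The upper bounds assume that the target is *regular*: for some $B_*\ge1$ and independent $x,u\sim\rho$,
$$\mathbb E\bigl[(f^\star(x)-f^\star(u))^2\bigm|\|x-u\|\le s\bigr]\le B_*s^{1/B_*}\qquad(0<s\le1).\tag{2.1}$$
This allows Hölder functions of any exponent, as well as jumps across smooth boundaries.

The network is that of [1]. With $\phi(u)=\max\{u,0\}$ and $z_x=(x,1)$,
$$f_W(x)=\frac1{\sqrt m}\sum_{j=1}^ms_j\phi(\theta_j^\top z_x).$$
The signs $s_j$ are fixed, and the rows $\theta_j$ follow the Clarke subgradient flow of $\widehat R$. Write $z_i=z_{x_i}$, $H_\theta=\{x:\theta^\top z_x>0\}$ and $\mathbf r=y-f_W(X)$. By [1, Appendix C.2], global solutions exist, and each satisfies, for almost every $t$,
$$\dot\theta_j=\frac{2s_j}{n\sqrt m}\sum_i\mathbf r_i\vartheta_{ji}z_i,\qquad \frac d{dt}\widehat R=-\|\dot W\|_{\rm F}^2 .\tag{2.2}$$
Here $\vartheta_{ji}\in[0,1]$ equals $\mathbf 1_{H_{\theta_j}}(x_i)$ unless $\theta_j^\top z_i=0$. The predictions evolve by the corresponding tangent kernel.

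To *initialize from a law* $\mu$, we draw $m/2$ independent rows and use each with both signs, so that $f_{W(0)}=0$. We call $\mu$ *isotropic* if it is invariant under orthogonal maps of the first $d$ coordinates. For any finite measure $\mu$ on rows, let
$$k_\mu(x,u)=z_x^\top z_u\;\mu\{\theta:x,u\in H_\theta\},$$
with Gram matrix $K_\mu$ and RKHS $\mathcal H_\mu$. The *kernel regime* refers to the kernel flow
$$f^\mu_t=\frac2n\int_0^tk_\mu(\cdot,X)^\top e^{-2sK_\mu/n}y\,ds .$$

## 3 Noise Fitting and Time Constraints

We first bound the time needed to fit noise, whatever the excess risk. The proof uses the fact that a hyperplane cuts few cells of a partition at the sample spacing $r$.

**Theorem 3.1.** *Let $\sigma^2>0$.*

*(i) Let $t_n=o(t_*/\log n)$. For any widths, any possibly data-dependent initializations with $f_{W(0)}=0$, and any measurably chosen solutions,*
$$\liminf_n\mathbb E\widehat R(f_{W(t_n)})\ge\sigma^2 .$$

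*(ii) For all large $n$, every law $\mu$ independent of the data and every $t\ge0$,*
$$\mathbb E\widehat R(f_t^\mu)\ge\tfrac12\sigma^2\exp(-C_\sigma t/t_*).$$

Isotropy imposes a stronger constraint. Caps larger than the sample spacing produce a Laplace-like kernel, which spreads each label over a neighborhood. Smaller caps are active too rarely to fit the noise benignly in time $O(n^2)$.

**Theorem 3.2.** *Let $\sigma^2>0$ and let $\mu_n$ be isotropic laws. If $f^{\mu_n}_{t_n}$ achieves almost benign overfitting, then $t_n/n^2\to\infty$.*

Appendix A contains both proofs.

## 4 Fast Benign Overfitting from Initialization

We define the initializations in Section 4.1 and state three kernel estimates in Section 4.2. Section 4.3 gives the main results, and Section 4.4 outlines their proof.

### 4.1 Initialization

All rows have the form $\theta=(\omega,-b)$ with $\|\omega\|=1$. The *uniform law* $\mu_0$ draws $\omega\sim\rho$ and $b$ uniformly from $[-2,2]$. Fix a small $\eta>0$ and set $\beta=\eta^{1/12}$. We define a measure $\pi_1$ in one of two ways.

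*Bundles.* Let
$$N=\lceil\eta n\rceil,\qquad J=\lceil\eta^{-2}\rceil,\qquad h_j=2^{-j}\eta r\quad(1\le j\le J).$$
Independently of the data, draw $N$ i.i.d. *base rows* $(\omega_a,-b_a)$, with $\omega_a\sim\rho$ and $b_a$ uniform on $[-\frac12,\frac12]$. A base row has slabs $S_j=\{x:b<\omega^\top x\le b+h_j\}$. The probability $v_j=\Pr[x\in S_j]$ is the same for all $x$, and $ch_j\le v_j\le h_j$. Put
$$\pi_1=\sum_{a=1}^N\sum_{j=1}^Jp_j\,\delta_{(\omega_a,\,-b_a-h_j)},\qquad p_j=\frac1{2NJv_j}.$$

*Caps.* Let $\pi_1$ be $n/(2\eta)$ times the law of a uniformly rotated row with $\rho(H_\theta)=\eta/n$.

In both cases, set
$$\pi=\pi_1+\frac\beta r\mu_0,\qquad M=\pi(\mathbb R^{d+1}),\qquad\mu=\pi/M .\tag{4.1}$$
Then $M\le C_\eta/r$ for bundles and $M\le C_\eta n$ for caps. The cap law is isotropic. A realized bundle law is not.

From here on, except in Appendix A, $k,K,\mathcal H$ refer to $\pi$, and $n$ is large in terms of $\eta$. In the normalized time $\tau=2t/(nM)$, kernel flow is
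$$f_\tau=k(\cdot,X)^\top K^{-1}(I-e^{-\tau K})y .$$

### 4.2 Kernel Estimates

The uniform component separates nearby inputs and approximates the target. Let $\Delta_i=\min\{1,\min_{j\ne i}\|x_i-x_j\|\}$.

**Lemma 4.1.** *We have $K_{\mu_0}\succeq c\operatorname{diag}(\Delta_i)$. Under (2.1), for every $s\in(0,1]$ there is a $g$ with $\|g\|_{\mathcal H_{\mu_0}}^2\le Cs^{-d}$ and $\|g-f^\star\|_\rho^2\le CB_*s^{1/B_*}$.*

The other component places most eigenvalues of $K$ near one. For a symmetric matrix $A$, write $\|A\|_\wedge^2=\sum_i\min\{1,\lambda_i(A)^2\}$.

**Lemma 4.2.** *On $n$ or $n+1$ independent inputs,*
$$\mathbb E\|K_{\pi_1}-I\|_\wedge^2\le C\eta n,\qquad \mathbb E\|K-I\|_\wedge^2\le C\sqrt\beta\,n .$$

The remaining large eigenvalues could still cause large errors on a small set. We exclude this by bounding the *leverage* of a test point,
$$\Lambda(x)=\sup_{f\in\mathcal H\setminus\{0\}}\frac{f(x)^2}{\|f\|_{\mathcal H}^2+\sum_{i\le n/2}f(x_i)^2}.$$

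**Lemma 4.3.** *For an independent $x\sim\rho$, we have $\mathbb E\Lambda(x)^p\le C_{\eta,p}$ for every $p\ge1$. Moreover, $\mathbb E\Lambda(x)^4\le C$, with a constant independent of $\eta$.*

### 4.3 Main Results

The next theorem matches the lower bounds of Section 3 with finite networks. Its guarantee covers all late times and the limit.

**Theorem 4.4.** *Let $T_n/n^{d/(d-1)}\to\infty$. There are random laws $\mu_n$, independent of the data and constructed from $d$ and $(T_n)$ alone, with the following property. For every distribution satisfying (2.1), there are $\epsilon_n\to0$ such that, at any even width $m\ge n^{33}$ and with probability at least $1-\epsilon_n$, every gradient-flow solution initialized from $\mu_n$ satisfies:*

*(i) for all $t\ge T_n$, $\widehat R(f_{W(t)})\le\epsilon_n$ and $\|f_{W(t)}-f^\star\|_\rho^2\le\epsilon_n$;*

*(ii) $W(t)$ converges to an interpolating network with excess risk at most $\epsilon_n$.*

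*The same risk bounds hold for kernel flow. If $T_n/n^2\to\infty$, the laws can be chosen deterministic and isotropic.*

**Remark 4.5** (Fitting alone). The fixed isotropic law $\mu_0$ already fits the labels at the optimal time. By Lemma 4.1 and $e^{-2u}\le(1+u)^{-1}$,
$$\widehat R(f_t^{\mu_0})\le\frac1n\sum_i\frac1{1+ct\Delta_i/n}.$$
This tends to zero in probability when $t/t_*\to\infty$. Isotropy therefore delays benign overfitting by the factor $n^{(d-2)/(d-1)}$, but does not delay overfitting.

### 4.4 Proof Outline

*(1) Flat Spectrum.* Subtracting the base half-spaces changes the feature matrix by rank $O(\eta n)$ and leaves $NJ\ge n/\eta$ slabs. Geometric widths make their normalized overlaps summable, so their Gram matrix is close to the identity.

*(2) Leverage.* We pass from sample values to local differences that annihilate polynomials. These detect the jump across every base hyperplane, and their covariance has no large eigenvalues. The bundles then become independent, delocalized blocks of a random matrix. A resolvent equation bounds the leverage independently of $J$.

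*(3) Kernel Flow.* A leave-one-out identity turns steps (1) and (2) into a small variance. Close pairs of inputs create a few small eigenvalues, which we treat in dyadic bands. Lemma 4.1 controls the signal.

*(4) Finite Width.* A polynomial spectral gap keeps the network near kernel flow at all times. Letting $\eta$ decrease slowly with $n$ completes the proof.

## 5 Conclusion

On the sphere, benign overfitting has the same time threshold as overfitting, provided the initialization may break rotational symmetry. Our construction reaches risk $\epsilon$ at time $\exp(O(\epsilon^{-C}))\,n^{d/(d-1)}$, and we have optimized neither this factor nor the width. It remains open whether the logarithm in Theorem 3.1(i) and condition (2.1) can be removed, and whether feature learning lets an isotropic initialization beat $n^2$.

## Appendix A. Proofs of the Lower Bounds

### A.1 Slabs, Partitions and Harmonics

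Since $d\ge3$, a slab of width $h$ has mass at most $Ch$. Chernoff's bound over a net of mesh $1/n$ shows that, with probability $1-O(1/n)$,
$$\text{every slab of width }h\ge n^{-3/4}\text{ contains at most }Cnh\text{ inputs.}\tag{A.1}$$

Fix $A\ge1$ and partition the sphere into at most $Cn/A^q$ cells of diameter at most $Ar$. Let $\Pi$ project $\mathbb R^n$ onto the vectors that are affine in $x_i$ on each cell. Let $G_\theta$ have rows $z_i^\top\mathbf 1_{H_\theta}(x_i)$. Its columns are affine on every cell that the hyperplane does not cut, so (A.1) gives
$$\operatorname{rank}\Pi\le Cn/A^q,\qquad \mathbb E\sup_\theta\|\Pi^\perp G_\theta\|_{\rm F}^2\le CAnr .\tag{A.2}$$

A continuous rotation-invariant kernel has an expansion $\sum_l\kappa_ld_lP_l(x^\top u)$, where $P_l$ is the Gegenbauer polynomial with $P_l(1)=1$ and $d_l\le C(1+l)^{q-1}$. Its mean square is $\sum_l\kappa_l^2d_l$. If $S$ is a uniformly rotated zonal set with pole $\omega$, the Funk–Hecke formula shows that the kernel $\Pr[x,u\in S]$ has $\kappa_l=(\int_SP_l(\omega^\top x)\,d\rho)^2$. We use the classical bound [15, Theorem 7.32.2]
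$$|P_l(\cos\varphi)|\le C(1+l\sin\varphi)^{-(q-1)/2}.\tag{A.3}$$
For a cap of angular radius $\varphi$, the integral is a constant times $(\sin\varphi)^q\widetilde P_{l-1}(\cos\varphi)$, where $\widetilde P$ is the polynomial for dimension $q+2$. Hence
$$\kappa_l\le C(\sin\varphi)^{q-1}l^{-q-1}\qquad(l\ge1).\tag{A.4}$$

### A.2 Proof of Theorem 3.1

(i) The chain rule gives $f_{W(t)}(X)=m^{-1/2}\sum_js_j\int_0^tG_{\theta_j}\dot\theta_j$. By (2.2) and $\widehat R(0)\le1$,
$$m^{-1/2}\sum_j\int_0^t\|\dot\theta_j\|\le\int_0^t\|\dot W\|_{\rm F}\le\sqrt t .$$
Thus $\langle\Pi^\perp\xi,f_{W(t)}(X)\rangle\le\sqrt t\,\sup_\theta\|G_\theta^\top\Pi^\perp\xi\|$.

Given $X$, there are at most $(n+1)^{d+1}$ matrices $G_\theta$, and the $\xi_i$ are independent, centered and bounded. The sub-Gaussian maximal inequality and (A.2) bound the expected supremum by $C\sqrt{Anr\log n}$. Since $\|\mathbf r\|^2\ge2\langle\Pi^\perp\xi,\mathbf r\rangle-\|\Pi^\perp\xi\|^2$,
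$$\mathbb E\widehat R(f_{W(t)})\ge\sigma^2-CA^{-q}-C\sqrt{At\log(n)/t_*}.$$
Let $n\to\infty$ and then $A\to\infty$.

(ii) We have $K_\mu=\int G_\theta G_\theta^\top d\mu$. By (A.2), the expected number of its eigenvalues above $A^2r$ is at most $Cn/A$. Let $\Sigma=\operatorname{Cov}(\xi\mid X)\preceq I$. Then
$$\mathbb E\widehat R(f_t^\mu)\ge\tfrac1n\mathbb E\operatorname{tr}(e^{-4tK_\mu/n}\Sigma)\ge e^{-4A^2t/t_*}(\sigma^2-C/A).$$
Take $A=2C/\sigma^2$. ∎

### A.3 Proof of Theorem 3.2

Suppose that $t_n\le An^2$ along a subsequence, and write $\mu=\mu_n$. Let $a(\theta)$ be the sine of the angular radius of $H_\theta$, and put
$$\bar D=\int a^{q-1}d\mu,\qquad D=\int_{a\ge r}a^{q-1}d\mu .$$
Then $\bar D\le D+r^{q-1}$.

*Most eigenvalues are at least of order $Dr$.* Assume $D>0$. The kernel $k_\mu$ dominates $k_0(x,u)=\mu\{x,u\in H_\theta,\ a\ge r\}$, whose coefficients satisfy $\kappa_l\le CDl^{-q-1}$ by (A.4).

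Moving a cap with $a\ge r$ by an angle $\varphi\le r$ uncovers mass at least $c\varphi a^{q-1}$. Bernstein's inequality gives $1-P_l(\cos\varphi)\le l^2\varphi^2/2$. With $\kappa=\sum_{l>L}\kappa_ld_l$, it follows that
$$cD\varphi\le\sum_l\kappa_ld_l\bigl(1-P_l(\cos\varphi)\bigr)\le CD\varphi^2L+2\kappa .$$
For $L\ge1/r$, take $\varphi$ to be a small multiple of $1/L$ to get $\kappa\ge cD/L$.

The part of $k_0$ in degrees above $L$ therefore has diagonal $\kappa$ and mean square at most $C\kappa^2L^{-q}$. Comparing its Gram matrix with $\kappa I$ in Frobenius norm shows that it has at most $Cn^2L^{-q}$ eigenvalues below $\kappa/2$, in expectation. Choose $L^q=Cn/\epsilon$. Then $K_\mu$ has at most $\epsilon n$ eigenvalues below $c_\epsilon Dr$, in expectation. This also holds if $D=0$.

Write $f^\mu_{t_n}=f'+f''$, where $f''$ is the contribution of these small eigenvalues. Since $(1-e^{-u\lambda})^2/\lambda\le\min\{u,1/\lambda\}$,
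$$\|f'\|_{\mathcal H_\mu}^2\le\min\Bigl\{2t_n,\frac n{c_\epsilon Dr}\Bigr\},\qquad\text{so}\qquad\bar D\,\|f'\|_{\mathcal H_\mu}^2\le C_{\epsilon,A}\,\frac nr .\tag{A.5}$$

*Perturbed inputs.* Fix $\gamma\in(0,1)$. Draw each $x_i'$ independently and uniformly within distance $\gamma r$ of $x_i$, and put $\mathsf Df=f(X)-f(X')$. Call $i$ crowded if $\Delta_i\le2\gamma r$. Let $Q$ project onto the span of:

- the crowded coordinates;
- the vectors $\mathsf D\ell$ with $\ell$ affine;
- the vectors $\mathsf D(k_\mu(\cdot,X)^\top u)$ with $u$ in the small eigenspaces.

It depends only on $(X,X')$, and $\mathbb E\|Q\xi\|^2\le\mathbb E\operatorname{rank}Q\le(\epsilon+C\gamma^q)n+d+1$.

The neighborhoods of the uncrowded inputs are disjoint and have mass at least $c\gamma^q/n$. Given the data, the expected sum of $(f^\mu_{t_n}-f^\star)^2(x_i')$ over uncrowded $i$ is thus at most $Cn\gamma^{-q}\|f^\mu_{t_n}-f^\star\|_\rho^2$. Both risks vanish, so
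$$Q^\perp\mathsf Df'=Q^\perp(\xi+\mathsf Df^\star)+o_{\Pr}(\sqrt n).$$
The variable $\langle Q^\perp\xi,\mathsf Df^\star\rangle$ has second moment $O(n)$. Therefore
$$n\sigma^2\le\|Q\xi\|^2+|\langle Q^\perp\xi,\mathsf Df'\rangle|+o_{\Pr}(n).\tag{A.6}$$

Modulo affine functions, we may replace each feature $z_x\mathbf 1_{H_\theta}(x)$ by $\pm z_x$ times the indicator of the smaller side of the hyperplane. That side has mass at most $Ca^q$. Its boundary separates $x_i$ from $x_i'$ with probability at most $C\gamma ra^{q-1}$. The modified features at $x_i$ and $x_i'$ thus have mean squared distance at most $C\gamma r\bar D$ in $L^2(\mu)$.

Since $\operatorname{Cov}(Q^\perp\xi\mid X,X')\preceq I$, Cauchy–Schwarz and (A.5) give
$$\mathbb E|\langle Q^\perp\xi,\mathsf Df'\rangle|\le C_{\epsilon,A}\,n\sqrt\gamma .$$
Choosing first $\epsilon$ and then $\gamma$ small contradicts (A.6). ∎

## Appendix B. Kernel Lemmas

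### B.1 Proof of Lemma 4.1

Let $\Psi\ge0$ be smooth, radial and positive definite on $\mathbb R^d$, with $\Psi(0)=1$ and support in the unit ball. A normalized self-convolution of a bump will do. Put $\Psi_s(x,u)=\Psi((x-u)/s)$. By scaling, $\int_0^\infty(1-\Psi_s)\,ds$ is a constant multiple of $\|x-u\|$. For points of the unit ball, so is the $\mu_0$-probability of being separated.

Given coefficients $\alpha_1,\dots,\alpha_n$, add the point $x_0=0$ with $\alpha_0=-\sum_{i\ge1}\alpha_i$. Then
$$\int\Bigl(\sum_{i\ge0}\alpha_i\mathbf 1_{H_\theta}(x_i)\Bigr)^2d\mu_0=c\int_0^\infty\sum_{i,j\ge0}\alpha_i\alpha_j\Psi_s(x_i,x_j)\,ds .$$
The kernel $k_{\mu_0}$ dominates $\mu_0\{x,u\in H_\theta\}$, and a quarter of the rows are active on the whole sphere. Hence $\alpha_0^2\le4\alpha^\top K_{\mu_0}\alpha$, and the left side is at most $10\alpha^\top K_{\mu_0}\alpha$. For $s<1$, the origin does not interact with the sphere. As the points were arbitrary, $k_{\mu_0}\succeq c\int_0^1\Psi_s\,ds$.

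In the Gram matrix of $\Psi_s$, each index with $\Delta_i>s$ forms its own block. Integrating over $s$ proves the first claim.

For the second, let $\bar\Psi=\int_0^s\Psi_{s'}ds'$ and $Z=\int\bar\Psi(x,u)\,d\rho(u)\ge cs^d$. The local average $g=Z^{-1}\int\bar\Psi(\cdot,u)f^\star(u)\,d\rho(u)$ has squared norm at most $1/Z$ in the RKHS of $\bar\Psi$. Jensen's inequality, the bound $\bar\Psi\le s\mathbf 1\{\|x-u\|\le s\}$ and (2.1) bound its error. ∎

### B.2 Proof of Lemma 4.2

By Eckart–Young, $\|A\|_\wedge^2=\min_L\{\operatorname{rank}L+\|A-L\|_{\rm F}^2\}$. Hence $\|A+A'\|_\wedge^2\le2\|A\|_\wedge^2+2\|A'\|_\wedge^2$. Also, $\|A\|_\wedge^2$ is at most each of the rank, the squared Frobenius norm and the trace norm of $A$.

*Caps.* The kernel $k_{\pi_1}$ has diagonal one, takes values in $[0,1]$, and has mean at most $\eta/n$. So $\mathbb E\|K_{\pi_1}-I\|_{\rm F}^2\le C\eta n$.

*Bundles.* The gate of the $j$-th copy of a base row $\theta$ is $\mathbf 1_{H_\theta}-\mathbf 1_{S_j}$. Up to a matrix of rank at most $2(d+1)N$, $K_{\pi_1}$ is therefore the Gram matrix of
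$$\frac{z_x^\top z_u}2\cdot\frac1N\sum_aY_a(x,u),\qquad Y(x,u)=\frac1J\sum_j\frac{\mathbf 1_{S_j}(x)\mathbf 1_{S_j}(u)}{v_j},$$
where the $Y_a$ are i.i.d. copies of $Y$. For independent $x,u$,
$$\mathbb EY(x,u)^2\le\frac C{J^2}\sum_{j,j'}2^{-|j-j'|}\le\frac CJ,\qquad\mathbb EY(x,x)^2\le\frac C{h_J}.$$
Replacing the average over $a$ by its mean $\bar Y$ thus costs at most $Cn^2/(NJ)+Cn/(Nh_J)\le C\eta n$ in expected squared Frobenius norm.

The kernel $\bar Y$ is rotation invariant and has diagonal one. By (A.3), its coefficients satisfy $\kappa_l\le C\eta r(1+l)^{1-q}$. Degrees $l\le1/r$ contribute at most $C\eta$ to the diagonal, and so at most $C\eta n$ in trace norm. The remaining degrees have diagonal $1-O(\eta)$ and mean square at most $\max_{l>1/r}\kappa_l\le C\eta/n$. Multiplying by $z_x^\top z_u/2$ preserves positive semidefiniteness and diagonals, and does not enlarge entries. This proves the first bound.

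*Uniform component.* Apply (A.2) with $A=\beta^{-1/2}$. Up to rank $C\beta^{q/2}n$, the matrix $(\beta/r)K_{\mu_0}$ equals a positive semidefinite matrix of expected trace at most $C\sqrt\beta\,n$. This proves the second bound. ∎

## Appendix C. The Leverage Bound

This appendix proves Lemma 4.3 and uses only the first $\lfloor n/2\rfloor$ inputs. Let $x'$ be the one nearest to the test point $x$, and put $\delta=1+\|x-x'\|/r$. All moments of $\delta$ are bounded uniformly in $n$. By Cauchy–Schwarz,
$$\Lambda(x)\le1+k(x,x)+k(x',x')-2k(x,x').$$
For caps, the right side is at most $C\delta$, which proves the lemma in that case.

For bundles, put $\bar p=\sum_jp_j\le C_\eta/(nr)$. The right side is at most $C_\eta\delta$ plus $2\bar p$ times the number of base hyperplanes within $r\delta$ of $x$. Given the inputs, that number is binomial with mean at most $2Nr\delta$. Hence $\mathbb E\Lambda^p\le C_{\eta,p}$. It remains to show that
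$$\Pr[\Lambda(x)>C\delta^2]\to0\quad\text{for some }C\text{ independent of }\eta.\tag{C.1}$$
Together with the bound on $\mathbb E\Lambda^8$, this gives $\mathbb E\Lambda^4\le C$ for large $n$.

### C.1 Local Differences

Take a maximal $Ar$-separated set of centers on the sphere. Its Voronoi cells have diameter at most $2Ar$ and mass at least $c(Ar)^q$. Select one input in each nonempty cell. A *patch* is a cap of radius $BAr$ around a center, and it is *full* if every cell meeting it is nonempty. The constants $B$ and $A$ depend only on $d$ and are fixed in the next proof.

For each full patch, choose an orthonormal basis of the vectors on its selected inputs that annihilate all polynomials of degree at most $d+4$. View these vectors as signed measures $\nu$. Add one more measure $\nu_0$, defined by $\nu_0(f)=(f(x)-f(x'))/\delta$. We call all of them *differences*. They have bounded total variation, and the patches have bounded overlap, so
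$$\sum_{\nu\ne\nu_0}\nu(f)^2\le C\sum_{i\le n/2}f(x_i)^2 .\tag{C.2}$$

The differences detect every jump, because a polynomial cannot follow a step on a dense set of points.

**Lemma C.1.** *With probability tending to one, for all $\theta=(\omega,-b)$ with $|b|\le\frac12$ and all $w\perp\theta$,*
$$\sum_{\nu\ne\nu_0}\nu(w^\top z\,\mathbf 1_{H_\theta})^2\ge cnr\|w\|^2 .$$

*Proof.* Let $\|w\|=1$ and $\ell=w^\top z$. The vectors $z_u$ with $u$ on the boundary sphere $\partial H_\theta$ span $\theta^\perp$. By compactness, there is a $c_0>0$ such that $|\ell|\ge2c_0$ on a piece of $\partial H_\theta$ of radius $c_0$.

Consider a full patch whose center is within $2Ar$ of a point $u\in\partial H_\theta$ with $|\ell(u)|\ge c_0$. We claim that it contributes at least $(c_0/10)^2$ to the sum. Otherwise some polynomial $Q$ of degree at most $d+4$ is within $c_0/10$ of $\ell\mathbf 1_{H_\theta}$ at all its selected inputs.

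Let $S$ be the supremum of $|Q|$ on the patch. In stereographic coordinates, $Q$ is a polynomial of bounded degree over a fixed denominator. Rescaling and equivalence of norms show that it is $CS/(BAr)$-Lipschitz on the doubled patch. Every point of the patch is within $2Ar$ of a selected input, so $S\le2|\ell(u)|$ if $B$ is large. There are selected inputs within $CAr$ of $u$ on both sides of $\partial H_\theta$. Their $Q$-values differ by at most $C|\ell(u)|/B$, but also by at least $|\ell(u)|/2$. For large $B$ this is a contradiction.

Now choose $L\ge c(BAr)^{1-q}$ points of $\partial H_\theta$ that are $4BAr$-separated and have $|\ell|\ge2c_0$. Their nearest patches involve disjoint sets of cells. Any $j$ given cells are all empty with probability at most $e^{-cjA^q}$. At least half of the $L$ patches are therefore full, except with probability
$$2^L(C_Be^{-cA^q})^{L/2}\le e^{-L}$$
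for large $A$. Since $r^{1-q}=nr\ge\sqrt n$, we can take a union bound over a net of pairs $(\theta,w)$ of mesh $r^2$. The slack in the claim extends the bound to all pairs. ∎

Vanishing moments also remove the low frequencies from the covariance of the differences. For a coefficient vector $u$, write $\nu_u=\sum_\nu u_\nu\nu$.

**Lemma C.2.** *Let $\omega\sim\rho$, and let $b$ be independent with density at most one. For $\theta=(\omega,-b)$ and $\|u\|=1$,*
$$\mathbb E\|\nu_u(z\mathbf 1_{H_\theta})\|^2\le Cr,\qquad \mathbb E\|\nu_u(z\mathbf 1_{S_j})\|^2\le Ch_j,\qquad \mathbb E\,\nu_u(\phi(\theta^\top z))^2\le Cr^2 .$$

*Proof.* The three bounds hold for $\nu_0$, since $\|x-x'\|\le r\delta$. So assume $u_{\nu_0}=0$. Let $\chi$ be $\nu_u$ multiplied by one coordinate of $z$. Its summands annihilate polynomials of degree at most $d+3$. For $R>0$,
$$\int_{\|\zeta\|\le R}|\widehat\chi(\zeta)|^2d\zeta\le CR^d\iint e^{-R^2\|s-s'\|^2/2}\,d\chi(s)\,d\chi(s')\le CR^d\min\{1,rR\}^4 .\tag{C.3}$$
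The second inequality is Schur's test on the matrix indexed by pairs of differences. If $rR\ge1$, its row sums are bounded. If $rR<1$, Taylor's theorem bounds each entry by $C(rR)^{d+4}$ times a Gaussian factor at scale $1/R$. These factors sum to at most $C(rR)^{-d}$ along a row.

Let $g$ be $\mathbf 1_{(0,\infty)}$, $\mathbf 1_{(0,h_j]}$ or $\phi$. Its Fourier transform at frequency $R>0$ is bounded by $m(R)=1/R$, $\min\{h_j,2/R\}$ or $1/R^2$, respectively. The function $b\mapsto\int g(\omega^\top s-b)\,d\chi(s)$ has compact support. Plancherel's theorem and polar coordinates bound its expected square by
$$C\int_{\mathbb R^d}|\widehat\chi(\zeta)|^2m(\|\zeta\|)^2\|\zeta\|^{1-d}d\zeta\le C\sum_{R\in2^{\mathbb Z}}R\,m(R)^2\min\{1,rR\}^4 .$$
The three sums are $O(r)$, $O(h_j)$ and $O(r^3)$. ∎

### C.2 Bundles as Random Blocks

Fix the test point, and fix inputs satisfying (A.1) and Lemma C.1. All estimates below are uniform over these choices. For a base row $\theta$, define a matrix $\Phi$, with one row per difference, by
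$$(\Phi\alpha)_\nu=\sum_j\sqrt{p_j}\;\nu\bigl(\alpha_j^\top z\,(\mathbf 1_{H_\theta}-\mathbf 1_{S_j})\bigr),\qquad\alpha\in(\mathbb R^{d+1})^J .$$
The base rows give i.i.d. copies $\Phi_1,\dots,\Phi_N$. Let $G$ be the Gram matrix of the differences as functionals on $\mathcal H$. Lemma C.2, applied to $\mu_0$, gives
$$G\preceq CI+\sum_a\Phi_a\Phi_a^\top .\tag{C.4}$$

Write $\sum_j\sqrt{p_j}\alpha_j=w+s\theta$ with $w\perp\theta$, so that $|s|\le\sqrt{\bar p}\,\|\alpha\|$. Then $\Phi\alpha=Fw+\Xi\alpha$, where
$$(Fw)_\nu=\nu(w^\top z\mathbf 1_{H_\theta}),\qquad(\Xi\alpha)_\nu=s\,\nu(\phi(\theta^\top z))-\sum_j\sqrt{p_j}\,\nu(\alpha_j^\top z\mathbf 1_{S_j}).$$
Let $Q$ be the projection onto $F(\theta^\perp)$. The next lemma bounds the two parts separately and shows that few blocks align with any fixed vector.

**Lemma C.3.** *The blocks satisfy:*

*(i) $N\mathbb E\,\Xi\Xi^\top\preceq CI$, $\ \|\Xi\|^2\le C_1/\eta$ with $C_1=C_1(d)$, and $N\mathbb EQ\preceq C\eta I$;*

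*(ii) $\|\Phi\|\le C_\eta$, $\ N\mathbb E\,\Phi\Phi^\top\preceq C_\eta I$, and $N\sup_{\|u\|\le1}\mathbb E\|\Phi^\top u\|^4\to0$.*

*Proof.* Call a difference *cut* if it is $\nu_0$ or its patch lies within $Cr$ of $\partial H_\theta$. At most $Cnr$ differences are cut, and the other rows of $\Phi$ and $\Xi$ vanish.

(i) By Lemma C.2, $N\mathbb E\,\Xi\Xi^\top$ has norm at most $CN(\bar pr^2+\sum_jp_jh_j)\le C$. On cut differences, $|\nu(\phi(\theta^\top z))|\le Cr$. With (A.1) and (C.2), this gives
$$\|\Xi\|_{\rm F}^2\le C\bar pnr^3+C\sum_jp_jnh_j\le C_1/\eta .$$
Lemma C.1 gives $Q\preceq C(nr)^{-1}FF^\top$. Hence $N\mathbb EQ\preceq C(N/n)I$ by Lemma C.2.

(ii) The rows of $\Phi$ have norm at most $C\sqrt{\bar p}\le C_\eta(nr)^{-1/2}$, which gives the first bound. Lemma C.2 gives the second.

For the third, let $a_\theta$ be $(nr)^{-1/2}$ times the indicator vector of the cut differences. Then $\|a_\theta\|\le C$ and $\|\Phi^\top u\|\le C_\eta\langle a_\theta,|u|\rangle$, where $|u|$ is taken entrywise.

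Suppose that $\min_\pm\|\theta\pm\theta'\|\ge Lr$. The component of $\theta'$ orthogonal to $\theta$ then has norm at least $cLr$. Let $w$ be its direction. A patch cut by both rows lies within $Cr$ of $\{s\in\partial H_\theta:|w^\top z_s|\le C/L\}$. The zero set of $w^\top z$ is null in $\partial H_\theta$. By compactness, the measure of these sublevel sets tends to zero as $L\to\infty$, uniformly in $(\theta,w)$. Since the patches have bounded overlap, for every $\epsilon>0$ there is an $L$ with $\langle a_\theta,a_{\theta'}\rangle\le\epsilon^2/2$ for large $n$.

Suppose that $j$ base rows, pairwise separated in this way, all satisfy $\langle a_\theta,|u|\rangle>\epsilon$. Then
$$j^2\epsilon^2\le\Bigl\|\sum a_\theta\Bigr\|^2\le Cj+j^2\epsilon^2/2,$$
so $j\le C/\epsilon^2$. The set of base rows with $\langle a_\theta,|u|\rangle>\epsilon$ is thus covered by $C_\epsilon$ balls of radius $Lr$. Base rows form a $(q+1)$-dimensional family, so this set has probability at most $C_\epsilon r^{q+1}=C_\epsilon r/n$. Consequently $N\mathbb E\|\Phi^\top u\|^4\le C_\eta\epsilon^2+C_{\eta,\epsilon}r$. ∎

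### C.3 Resolvent Estimate

For $s\in[0,1]$, let $R_s=(I+s\sum_a\Phi_a\Phi_a^\top)^{-1}$ and $\bar R_s=\mathbb ER_s$. Lemma C.3(ii) makes the resolvent concentrate and yields an equation for its mean.

**Lemma C.4.** *Uniformly in $s$ and in unit vectors $u,v$, we have $\operatorname{Var}(u^\top R_sv)\to0$ and $\|\bar R_s-(I+\Sigma_s)^{-1}\|\to0$, where*
$$\Sigma_s=N\,\mathbb E\bigl[s\Phi(I+s\Phi^\top\bar R_s\Phi)^{-1}\Phi^\top\bigr].$$

*Proof.* Let $R^{(a)}$ omit block $a$, and put $M_a=(I+s\Phi_a^\top R^{(a)}\Phi_a)^{-1}$. Woodbury's identity gives
$$0\le u^\top(R^{(a)}-R_s)u\le\|\Phi_a^\top R^{(a)}u\|^2 .$$
The vector $R^{(a)}u$ is independent of $\Phi_a$ and has norm at most one. Efron–Stein, Lemma C.3(ii) and polarization give the variance bound, for $R^{(a)}$ as well as $R_s$. The same display gives $\|\mathbb ER^{(a)}-\bar R_s\|\le C_\eta/N$.

Define $\bar M_a$ as $M_a$ with $\bar R_s$ in place of $R^{(a)}$. The blocks have bounded norm and a fixed number of columns. Hence $\mathbb E[\|M_a-\bar M_a\|^2\mid\Phi_a]\to0$ uniformly.

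Take expectations in the identity $I=R_s+s\sum_a\Phi_aM_a\Phi_a^\top R^{(a)}$. Replacing $M_a$ by $\bar M_a$ changes the bilinear form at $(u,v)$ by at most
$$\Bigl(N\mathbb E\,\|\Phi_a^\top u\|^2\|M_a-\bar M_a\|^2\Bigr)^{1/2}\Bigl(N\mathbb E\|\Phi_a^\top R^{(a)}v\|^2\Bigr)^{1/2}=o(1).$$
By independence, $I=(I+\Sigma_s)\bar R_s+o(1)$ in operator norm. ∎

*Proof of (C.1).* Put $\epsilon_0=\eta/(2C_1)$ and suppose that $\bar R_s\succeq\epsilon_0I$. Using $\|\Phi\alpha\|^2\ge\frac12\|Fw\|^2-\|\Xi\alpha\|^2$ and $\epsilon_0\|\Xi\|^2\le\frac12$, we obtain
$$\begin{aligned}
s\,u^\top\Phi(I+s\Phi^\top\bar R_s\Phi)^{-1}\Phi^\top u&\le\sup_\alpha\bigl\{2u^\top\Phi\alpha-\|\alpha\|^2-\epsilon_0\|\Phi\alpha\|^2\bigr\}\\
&\le2\|\Xi^\top u\|^2+\frac2{\epsilon_0}\|Qu\|^2 .
\end{aligned}$$
By Lemma C.3(i), $\Sigma_s\preceq\Gamma I$, where $\Gamma$ depends only on $d$. Lemma C.4 then gives $\bar R_s\succeq((1+\Gamma)^{-1}-o(1))I$. For small $\eta$, this strictly improves the assumption. Since $\bar R_0=I$ and $\bar R_s$ is continuous in $s$, the improved bound holds at $s=1$.

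By concentration and (C.4), the $\nu_0$ diagonal entry of $(I+G)^{-1}$ is at least $c$ with probability tending to one. Equivalently, there is a $u$ with $u_{\nu_0}=1$ and $\|u\|^2+u^\top Gu\le C$. By (C.2), every $f\in\mathcal H$ then satisfies
$$|\nu_0(f)|\le|\nu_u(f)|+\Bigl|\sum_{\nu\ne\nu_0}u_\nu\nu(f)\Bigr|\le C\Bigl(\|f\|_{\mathcal H}^2+\sum_{i\le n/2}f(x_i)^2\Bigr)^{1/2}.$$
Since $f(x)=f(x')+\delta\nu_0(f)$, this proves (C.1) and Lemma 4.3. ∎

## Appendix D. Proofs for Kernel Flow and Finite-Width Networks

### D.1 Sampling Inequalities

Put $\|f\|_+^2=\|f\|_{\mathcal H}^2+\|f(X)\|^2$. The leverage bound lets us pass from this norm to the population norm.

**Lemma D.1.** *(i) If $(g_i)_{i\in\mathcal I}$ is a random $\|\cdot\|_+$-orthonormal family with $\mathbb E|\mathcal I|\le\epsilon n$ and $\epsilon\le1$, then $\mathbb E\sum_i\|g_i\|_\rho^2\le C\epsilon^{2/3}$.*

*(ii) For every $\gamma>0$, $\sup_{\|f\|_+\le1}\|f\|_\rho^2=O_{\Pr}(n^{2\gamma-1})$.*

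*Proof.* Equip $\mathcal H$ with the norm in the denominator of $\Lambda$. Let $\psi_x$ represent evaluation at $x$, so that $\|\psi_x\|^2=\Lambda(x)$. Let $n'=\lceil n/2\rceil$, $T=n'\int\psi_x\otimes\psi_x\,d\rho$ and $S=\sum_{i>n/2}\psi_{x_i}\otimes\psi_{x_i}$. Then $T$ and $I+S$ represent the forms $n'\|f\|_\rho^2$ and $\|f\|_+^2$. Let $\gamma_j$ be the eigenvalues of $T$ relative to $I+S$.

(i) For $u\ge2$, put $D=(T+u)^{-1/2}(T-S)(T+u)^{-1/2}$. On a subspace of codimension at most $16\operatorname{tr}D^4$, we have $T\preceq2S+u\preceq u(I+S)$. Hence $\#\{j:\gamma_j>u\}\le16\operatorname{tr}D^4$.

Condition on $\pi$ and the first half of the inputs, and put $\tilde\psi_x=(T+u)^{-1/2}\psi_x$. Then $-D$ is a sum of $n'$ independent centered copies $Y$ of $\tilde\psi_x\otimes\tilde\psi_x$, so
$$\mathbb E\operatorname{tr}D^4\le n'\,\mathbb E\operatorname{tr}Y^4+3n'^2\operatorname{tr}(\mathbb EY^2)^2 .$$
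The first term is at most $16n'\mathbb E\Lambda^4/u^4$. For the second, use $\mathbb E\,\tilde\psi_x\otimes\tilde\psi_x\preceq I/n'$. With independent $x,x'$,
$$\operatorname{tr}(\mathbb EY^2)^2\le\mathbb E\,\|\tilde\psi_x\|^2\|\tilde\psi_{x'}\|^2\langle\tilde\psi_x,\tilde\psi_{x'}\rangle^2\le\mathbb E\,\|\tilde\psi_x\|^4\langle\tilde\psi_x,\tilde\psi_{x'}\rangle^2\le\frac{\mathbb E\Lambda^3}{n'u^3}.$$
Lemma 4.3 gives $\mathbb E\#\{j:\gamma_j>u\}\le Cnu^{-3}$. By Ky Fan's principle,
$$\mathbb E\sum_i\|g_i\|_\rho^2\le\frac1{n'}\mathbb E\Bigl[u|\mathcal I|+\sum_j(\gamma_j-u)_+\Bigr]\le2u\epsilon+Cu^{-2}.$$
Take $u=2\epsilon^{-1/3}$.

(ii) We use the following consequence of [16, Theorem 7.7.1], proved in [1, Appendix B.5]. Let $n'$ i.i.d. vectors of norm at most one have second-moment operator $\mathcal C$ and empirical version $\widehat{\mathcal C}$. If $8/n'\le\lambda\le1$, then $\mathcal C\preceq2\widehat{\mathcal C}+\lambda I$ except with probability $4\lambda^{-1}e^{-n'\lambda/10}$.

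We may assume $\gamma<1$. Apply this to $n^{-\gamma/2}\psi_x\mathbf 1\{\Lambda(x)\le n^\gamma\}$ with $\lambda=n^{\gamma-1}$. With probability tending to one, $\int_{\Lambda\le n^\gamma}f^2d\rho\le Cn^{2\gamma-1}\|f\|_+^2$ for all $f$. The rest of the integral is at most $\|f\|_+^2\int_{\Lambda>n^\gamma}\Lambda\,d\rho$. The last integral is $O_{\Pr}(1/n)$ by the moment bounds in Lemma 4.3. ∎

### D.2 Kernel Flow

We now bound both risks uniformly in time, treating the signal and the noise separately.

**Proposition D.2.** *Under (2.1), as $n\to\infty$ with $\eta$ fixed,*
$$\sup_{\tau\ge1}\|f_\tau-f^\star\|_\rho\le Z_n+o_{\Pr}(1),\qquad\text{where }Z_n\ge0,\ \ \mathbb EZ_n\le C\eta^{1/96}.$$
*For $\tau\ge1$, $\mathbb E\widehat R(f_\tau)\le e^{-\tau}+C\eta+o(1)$. The error terms depend on the distribution only through $B_*$.*

*Proof.* Write $f_\tau=h_\tau+u_\tau$, where $h_\tau$ and $u_\tau$ are the flows with labels $f^\star(X)$ and $\xi$. By Lemma 4.1 and $q\ge2$,
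$$K\succeq\frac{c\beta}r\operatorname{diag}(\Delta_i),\qquad\Pr[\Delta_i\le sr\mid x_i]\le Cs^2\quad(s>0).\tag{D.1}$$

*Signal.* Take $g$ from Lemma 4.1 with $s=n^{-1/(2d)}$, and put $e=f^\star-g$. Then $\|g\|_{\mathcal H}^2\le C_\eta\sqrt n$ and $\|e\|_\rho^2\le CB_*n^{-a}$, where $a=1/(2dB_*)$. By (D.1),
$$E:=f^\star(X)^\top K^{-1}f^\star(X)\le2\|g\|_{\mathcal H}^2+C_\eta\sum_ie(x_i)^2\frac r{\Delta_i}$$
has expectation $O(n^{1-a})$. For all $\tau\ge1$, both $\|h_\tau\|_{\mathcal H}^2$ and $\|h_\tau(X)-f^\star(X)\|^2$ are at most $E$. Thus $\sup_{\tau\ge1}\|h_\tau-g\|_+^2=O_{\Pr}(n^{1-a})$. Lemma D.1(ii), with $\gamma=a/4$, gives $\sup_{\tau\ge1}\|h_\tau-f^\star\|_\rho\to0$ in probability.

*Ridge weights.* Let $\mathbf w(x)=(I+K)^{-1}k(X,x)$ and $V=\int\|\mathbf w\|^2d\rho$. Add an independent input $x_0$, and let $P$ be the inverse of $I$ plus the enlarged Gram matrix. Block inversion gives $\mathbf w_i(x_0)=-P_{0i}/P_{00}$ and $1/P_{00}\le1+\Lambda(x_0)$.

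For $\lambda\ge0$, we have $|(1+\lambda)^{-1}-\frac12|\le\min\{1,|\lambda-1|\}$. Exchangeability and Lemma 4.2 therefore give $\mathbb E\sum_{i\ge1}P_{0i}^2\le C\sqrt\beta$. This sum is at most one, so Cauchy–Schwarz and Lemma 4.3 yield
$$\mathbb EV\le C\beta^{1/4}.\tag{D.2}$$

*Noise.* Let $(\lambda_i,\mathbf e_i)$ be the eigenpairs of $K$ and $\varphi_i=k(\cdot,X)^\top\mathbf e_i$. These functions are $\|\cdot\|_+$-orthogonal, and
$$\|\varphi_i\|_+^2=\lambda_i+\lambda_i^2,\qquad V=\sum_i\frac{\|\varphi_i\|_\rho^2}{(1+\lambda_i)^2},\qquad \partial_\tau u_\tau=\sum_ie^{-\tau\lambda_i}(\mathbf e_i^\top\xi)\varphi_i .$$
For coefficients $a_i$ not depending on the labels, $\mathbb E_\xi\|\sum_ia_i(\mathbf e_i^\top\xi)\varphi_i\|_\rho^2\le\sum_ia_i^2\|\varphi_i\|_\rho^2$.

Consider first the part of $u_\tau$ with $\lambda_i>\frac12$. Its coefficients at $\tau=1$ are at most $2/(1+\lambda_i)$. For $\tau\ge1$, those of its derivative are at most $e^{-(\tau-1)/2}/(1+\lambda_i)$. The expected supremum of its norm over $\tau\ge1$ is thus at most $4\sqrt{\mathbb EV}\le C\eta^{1/96}$.

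Next consider the band $2^{-l-1}<\lambda_i\le2^{-l}$, where $l\ge1$. By Lemma 4.2, $K\succeq K_{\pi_1}$ and (D.1), its expected size is at most $\epsilon_ln$, where
$$\epsilon_l=C\min\{\eta,(\beta2^l)^{-2}\}.$$
Integrate the norm of the derivative and apply Lemma D.1(i). The expected supremum for this band is at most
$$\int_0^\infty e^{-\tau2^{-l-1}}d\tau\;\bigl(C2^{-l}\epsilon_l^{2/3}\bigr)^{1/2}\le C2^{l/2}\epsilon_l^{1/3}.$$
These bounds grow geometrically until $2^l\approx\eta^{-1/2}/\beta$ and then decay geometrically. Their sum is at most $C\eta^{1/12}\beta^{-1/2}=C\eta^{1/24}$. This proves the first claim with $Z_n=\sup_{\tau\ge1}\|u_\tau\|_\rho$.

Finally, $\mathbb E\widehat R(f_\tau)\le\frac1n\mathbb E[E+\operatorname{tr}e^{-2\tau K}]\le o(1)+e^{-\tau}+C\eta$. ∎

### D.3 Uniform Comparison with Kernel Flow

A polynomial spectral gap limits the movement of each row, so few gates change during training.

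**Lemma D.3.** *Initialize from (4.1) at even width $m\ge n^{33}$. With probability tending to one, every solution converges to an interpolant and satisfies*
$$\sup_{t\ge0}\Bigl\{\|f_{W(t)}-f_t^\mu\|_\rho+n^{-1/2}\|f_{W(t)}(X)-f_t^\mu(X)\|\Bigr\}\le Cn^{-1/4}.$$

*Proof.* With probability tending to one, $\min_i\Delta_i\ge r^2/\log n$. Then (D.1) and $M\le C_\eta n$ give $K_\mu\succeq n^{-2}I$.

Put $\gamma=3n^3/\sqrt m$, and let $U(x)$ be the fraction of rows with $|\theta_j(0)^\top z_x|\le2\gamma$. While all rows remain within $\gamma$ of their initial values, the tangent kernel at $(x,x_i)$ differs from $k_\mu$ by at most
$$e(x,x_i)=2U(x)+2U(x_i)+|k_{m,0}-k_\mu|(x,x_i),$$
where $k_{m,0}$ is the initial tangent kernel. Every row has $\|\omega\|=1$, so $\mathbb Ee^2\le C(\gamma+1/m)$. By Markov's inequality, with probability $1-O(1/n)$,
$$\sum_{i,j}e(x_j,x_i)^2+\sum_i\|e(\cdot,x_i)\|_\rho^2\le\varepsilon^2:=n^3\gamma\le3n^{-21/2}.$$

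Use the time $s=2t/n$. Until a row first moves by $\gamma$, the tangent matrix is at least $\frac12n^{-2}I$. The residual then decays exponentially, and $\int\|\mathbf r\|\,ds\le2n^{5/2}$. By (2.2), each row travels at most $\sqrt{2n/m}\cdot2n^{5/2}<\gamma$. No row therefore ever moves by $\gamma$, the parameters converge, and the limit interpolates.

Let $\alpha(s)=\int_0^s\mathbf r$. The network differs from $k_\mu(\cdot,X)^\top\alpha$ by at most $2\varepsilon n^{5/2}$, both in $L^2(\rho)$ and in Euclidean norm on the sample. In particular, $\|\dot\alpha-(y-K_\mu\alpha)\|\le2\varepsilon n^{5/2}$. By the spectral gap, $\alpha$ stays within $2\varepsilon n^{9/2}$ of the kernel-flow coefficients. Since $|k_\mu|\le2$, both errors in the statement are at most $C\varepsilon n^5\le Cn^{-1/4}$. ∎

### D.4 Proof of Theorem 4.4

Let $j\ge1$, and use bundles. Apply Markov's inequality to Proposition D.2, then Lemma D.3, and recall that the training risk is nonincreasing. This gives $\eta_j$, $C_j$ and $n_j$ with the following property. For $n\ge n_j$ and every distribution with $B_*\le j$, with probability at least $1-1/j$:

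- both risks are at most $1/j$ for all $t\ge C_jt_*$, for kernel flow and for every network solution;
- every solution converges to an interpolant.

Convergence of the parameters gives uniform convergence of the functions, so the risk bound passes to the limit.

Let $j(n)$ be the largest $j\le n$ with $n\ge n_j$ and $T_n\ge C_jt_*$. Since $T_n/t_*\to\infty$, it is defined for large $n$ and tends to infinity. Take $\mu_n$ from (4.1) with $\eta=\eta_{j(n)}$. The theorem holds with $\epsilon_n=1/j(n)$ once $j(n)\ge B_*$.

For the isotropic statement, use caps and replace $t_*$ by $n^2$. ∎
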